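\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\dz}{dz}
\DeclareMathOperator{\dist}{dist}

\title{The Exact Sensor Gain Margin of Convex Output Feedback Barrier Pairs for Plants With One Unstable Pole and One Unstable Zero}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Output feedback barrier pairs are built from a vector norm of the closed-loop state. Norms are known to lose nothing in the stabilization of uncertain linear systems by state feedback. This paper shows that they do lose under output feedback, and computes the loss. We consider linear MIMO plants with known dynamics and a sensor gain matrix that varies arbitrarily in a compact convex set. Any real unstable pole $p$ and real unstable zero $z\neq p$ impose a geometric condition on this set. If it fails, no controller of any order, linear or nonlinear, has a barrier function with a compact convex unit sub-level set. Suppose further that the plant is right invertible, and that $p$ and $z$ are simple and are its only pole and zero in the closed right half-plane. Then the condition is also sufficient, provided that the disturbances are small and the size of the residual set is free. For a scalar gain in $[1-\rho,1+\rho]$ with $\rho<1$, it reads $\rho<|z-p|/p$, compared with $\rho<|z-p|/(z+p)$ for quadratic barrier functions and linear controllers. For the same plants and every $\rho<1$, we construct an exponentially stabilizing, Lipschitz, time-invariant controller. Its barrier function satisfies every norm axiom except possibly the triangle inequality.
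\end{abstract}

\section{Introduction}

A safety controller for an uncertain system needs a certificate that it keeps the state and the input within their limits. A barrier pair \cite{thomas} consists of such a controller and a barrier function that certifies it. He and Tanaka \cite{he} extended barrier pairs to uncertain MIMO systems whose state is not measured. Their barrier function is a vector norm of the combined plant and controller state, so the triangle inequality bounds it from a state estimate, as in \cite{he2020}. They synthesize a full-order linear controller with a quadratic norm, and then enlarge the invariant ellipsoid to a convex hull of ellipsoids.

The definition of a barrier pair in \cite{he} allows much more than this synthesis explores. The controller may have any order and the barrier function any shape. When the synthesis is infeasible, one would like to know whether a richer norm and a larger, nonlinear controller could succeed, or whether the use of a norm is itself the obstacle. We answer this question for one of the uncertainties modeled in \cite{he}, the gain matrix of the sensors.

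\subsection{Related Works}

In the classical settings, norms are not restrictive. An exponentially stable linear differential inclusion has a polyhedral Lyapunov norm \cite{molchanov}, which covers every closed loop with a fixed linear controller. Polyhedral norms also suffice for the robust stabilization of polytopic systems by state feedback \cite{blanchini}, although the feedback may have to be nonlinear \cite{megretski}. The composite quadratic functions of \cite{hulin}, which are used in \cite{he}, have the same property \cite{hublanchini}. The synthesis results rest on taking convex combinations of the inputs assigned to different states. An output feedback controller cannot do this, because it must assign one input to a whole set of indistinguishable states \cite{artstein}.

Convexity is known to be restrictive in some other problems. The closest result is that of Blanchini and Savorgnan \cite{savorgnan}, in which a switched system is stabilizable by the choice of its mode but has no convex control Lyapunov function. Obstructions for nonlinear dynamics are given in \cite{jongeneel}. In our setting the dynamics are linear and known, and the obstruction comes from the measurement. It applies to all controller orders and all choices of controller coordinates at once. We know of no earlier result of this kind.

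Unstable poles and zeros limit the robustness of linear time-invariant (LTI) controllers. The optimal margin for a constant gain was found in \cite{kt}; see also \cite[Ch.~11]{dft}. For a time-varying norm-bounded gain, quadratic stability is equivalent to a small-gain condition \cite{kpz}, whose limit for MIMO plants follows from \cite{chen}. Periodic controllers can exceed the LTI margin \cite{kpt,francis}. Controllers that alternate between estimation and control can tolerate rapidly varying parameters \cite{miller}, in some cases with unstable zero dynamics \cite{simard}. Recently, \cite{shakouri} showed that nonlinear dynamic state feedback is in general necessary for robust stabilization in discrete time with constant parameters. These results compare classes of controllers. We leave the controller free and compare classes of barrier functions.

\subsection{Contributions}

We study linear plants with known dynamics and an arbitrarily time-varying sensor gain in a compact convex set. Our results are the following.
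\begin{itemize}
\item[(1)] For every such plant with a real unstable pole and a different real unstable zero, we give an explicit necessary condition for a convex barrier pair (Proposition~\ref{prop:necessary}). It holds for controllers of any order, without any regularity assumption.
\item[(2)] For right-invertible plants with one simple pole and one simple zero in the closed right half-plane, both positive and distinct, the condition is also sufficient when the disturbances are small and the residual set is not prescribed (Proposition~\ref{prop:norm}). A composite barrier function as in \cite{he} and a stable filter with one static nonlinearity suffice. For norm-bounded gains, we obtain the MIMO margin in closed form (Proposition~\ref{prop:ball}).
\item[(3)] For the plants in (2), the limitation disappears when the triangle inequality is dropped. For small disturbances, a quasi-norm barrier pair exists unless some admissible gain hides the unstable mode completely (Proposition~\ref{prop:quasi}).
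\end{itemize}
Together, (1) and (3) show that robust exponential stabilizability by output feedback does not imply that any controller has a convex closed-loop Lyapunov function. Sec.~\ref{sec:cases} gives a second-order example.

\section{Preliminaries}

This section describes the plant, the controllers and the classes of barrier pairs that we compare. It ends with the problem statement.

\subsection{Notations}

We write $|\cdot|$ for the Euclidean norm and $|\cdot|_1$ for the $1$-norm. For a set of matrices $\cT$, let $\cT\xi\triangleq\{\Theta\xi:\Theta\in\cT\}$. For scalars, let
\[
\sat(t)\triangleq\min\{1,\max\{0,t\}\},\qquad \dz(t,r)\triangleq\operatorname{sign}(t)\max\{0,|t|-r\}.
\]
The upper derivative of a locally Lipschitz function $W$ at $X$ in the direction $F$ is
\[
D^+W(X;F)\triangleq\limsup_{h\downarrow0}\frac{W(X+hF)-W(X)}{h}.
\]
A map $F$ is \emph{homogeneous} if $F(tX)=tF(X)$ for all $t\in\R$. A \emph{quasi-norm} is a continuous function $W$ that is positive away from the origin and satisfies $W(tX)=|t|W(X)$. A \emph{composite norm} is a norm whose unit ball is the convex hull of finitely many centered ellipsoids. A \emph{Lyapunov norm} for a Hurwitz matrix $A_0$ is a quadratic norm with $\|e^{A_0t}x\|\le e^{-\lambda t}\|x\|$ for some $\lambda>0$. Differential relations along solutions hold almost everywhere.

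\subsection{State Model}

The plant $\Sigma_p$ is
\begin{equation}\label{eq:plant}
\dot x=Ax+Bu+w,\qquad y=\Theta(t)\,Cx+v,
\end{equation}
with $x\in\R^n$, $u\in\R^{n_u}$ and $y\in\R^{n_y}$. The matrices $A$, $B$, $C$ are known. The sensor gain $\Theta(\cdot)$ is an unknown measurable function with values in a nonempty compact convex set $\cT\subset\R^{n_y\times n_y}$. This includes the diagonally parameterized sets of output matrices in \cite{he}, where the state equation may be uncertain as well. The disturbance $d\triangleq(w,v)$ satisfies $|d|\le\bar d$.

\begin{assumption}\label{as:pair}
There are distinct numbers $p,z>0$ and real vectors $q,\ell,\psi$ with $\psi\ne0$ and $c\triangleq Cq\neq0$ such that
\begin{equation}\label{eq:pair}
Aq=pq,\qquad \ell^\top A=z\ell^\top+\psi^\top C,\qquad \ell^\top B=0 .
\end{equation}
\end{assumption}

Thus $p$ is a pole with output direction $c$, and $z$ is a zero with output direction $\psi$. From \eqref{eq:pair},
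\begin{equation}\label{eq:lq}
(p-z)\,\ell^\top q=\psi^\top c .
\end{equation}
The necessary condition uses only Assumption~\ref{as:pair}. The constructions also require that there be no other unstable pole or zero.

\begin{assumption}\label{as:only}
The only eigenvalue of $A$ in the closed right half-plane is $p$, and it is algebraically simple. The matrix
\[
R(s)\triangleq\begin{bmatrix}A-sI&B\\ C&0\end{bmatrix}
\]
has full row rank at every $s\ne z$ in the closed right half-plane, and $z$ is a simple root of the greatest common divisor of its maximal minors.
\end{assumption}

A controller $\Sigma_k$ is any system
\begin{equation}\label{eq:controller}
\dot x_k=f(x_k,y),\qquad u=g(x_k,y),\qquad x_k\in\R^{n_k},
\end{equation}
of any finite order, with arbitrary maps $f$ and $g$. We call it \emph{regular} if $f$ is globally Lipschitz and $u$ is a linear function of $x_k$ alone. The closed-loop state is $X\triangleq(x,x_k)$. A \emph{velocity at $X$} is a value of $(\dot x,\dot x_k)$ given by \eqref{eq:plant} and \eqref{eq:controller} for some $\Theta\in\cT$ and $|d|\le\bar d$.

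\subsection{Barrier Pairs}

Let the state and input constraint sets $\mathcal X_s$ and $\mathcal U$ be neighborhoods of the origin. We use the definition of \cite{he}, with the regularity of the barrier function made explicit.

\begin{definition}\label{def:bp}
Let $\B:\R^{n+n_k}\to\R$ be locally Lipschitz, with $\cK\triangleq\{X:\B(X)\le1\}$ nonempty and compact. Then $(\B,\Sigma_k)$ is a \emph{barrier pair} if, for some $\varepsilon\in(0,1)$,
\begin{itemize}
\item[(a)] $\varepsilon\le\B(X)\le1$ implies $D^+\B(X;F)<0$ for every velocity $F$ at $X$;
\item[(b)] $\B(X)\le1$ implies $x\in\mathcal X_s$ and $u\in\mathcal U$.
\end{itemize}
The set $\{\B\le\varepsilon\}$ is the \emph{residual set}. The pair is \emph{convex} if $\cK$ is convex.
\end{definition}

Every barrier pair built from a vector norm is convex. A convex pair need not be symmetric.

\subsection{Problem Statement}

\begin{problem}
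Determine the sets $\cT$ for which $\Sigma_p$ has a convex barrier pair when $\bar d$ is sufficiently small, and those for which it has any barrier pair.
\end{problem}

Sec.~\ref{sec:obstruction} and Sec.~\ref{sec:norm} settle the first question, and Sec.~\ref{sec:quasi} the second, under Assumptions~\ref{as:pair} and~\ref{as:only}.

\section{An Obstruction to Convex Barrier Pairs}\label{sec:obstruction}

In this section, only Assumption~\ref{as:pair} is in force. We first describe when the sensor separates two states that differ along the unstable mode. We then show that a convex barrier pair requires such a separation at a specific output offset.

\subsection{Visibility of the Unstable Mode}

Let us define
\begin{equation}\label{eq:NH}
\cN\triangleq\{\xi:\cT(\xi+c)\cap\cT(\xi-c)=\emptyset\},\qquad
\cH\triangleq\{\xi:\psi^\top\xi=p\,\ell^\top q\}.
\end{equation}
Without noise, the states $x+q$ and $x-q$ can never give the same measurement exactly when $Cx\in\cN$. Our criterion will be $\cN\cap\cH\ne\emptyset$. It does not depend on normalization: rescaling $q$ by a nonzero real number rescales both sets, and rescaling $(\ell,\psi)$ changes neither.

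\begin{lemma}\label{lem:star}
If $\xi\in\cN$ and $|t|\le1$, then $t\xi\in\cN$. Moreover, $0\in\cN$ if and only if $0\notin\cT c$.
\end{lemma}

\begin{proof}
Clearly $\cN=-\cN$, so let $0\le t\le1$. Write two elements of $\cT$ as $\bar\Theta\pm E$, where $\bar\Theta\in\cT$ by convexity. The equality
\[
(\bar\Theta+E)(t\xi+c)=(\bar\Theta-E)(t\xi-c)
\]
is equivalent to $\bar\Theta c+tE\xi=0$. If it holds, the matrices $\bar\Theta\pm tE\in\cT$ show that $\xi\notin\cN$. The case $t=0$ of the equivalence gives the second claim.
\end{proof}

\subsection{The Necessary Condition}

The proof follows a family of extremal segments of $\cK$ parallel to the unstable mode. The family starts at a longest segment, whose ends the sensor must separate. It ends at a single point, where there is nothing to separate.

\begin{proposition}\label{prop:necessary}
Let Assumption~\ref{as:pair} hold. If a convex barrier pair exists for some $\bar d\ge0$, then $\cN\cap\cH\neq\emptyset$.
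\end{proposition}

\begin{proof}
We use only $d=0$ and the following consequence of condition (a) and the continuity of $\B$:
\begin{equation}\label{eq:inward}
X\in\cK,\ F\text{ a velocity at }X\quad\Longrightarrow\quad X+hF\in\operatorname{int}\cK\ \text{ for all small }h>0 .
\end{equation}
In particular, $\cK$ has nonempty interior. The set
\[
\mathcal P\triangleq\{(x,x_k,r):\ r\ge0,\ (x+rq,x_k)\in\cK,\ (x-rq,x_k)\in\cK\}
\]
is compact and convex, and contains points with $r>0$. Call a point of $\mathcal P$ \emph{ambiguous} if $\cT C(x+rq)$ and $\cT C(x-rq)$ intersect. This is a closed condition because $\cT$ is compact. It holds exactly when $r=0$ or $Cx/r\notin\cN$. For $s\in[0,1]$, put
\[
J_s\triangleq r+s\,\ell^\top x,\qquad I_s\triangleq pr+s\,(z\,\ell^\top x+\psi^\top Cx).
\]

\emph{Step 1: an ambiguous maximizer of $J_s$ on $\mathcal P$ has $I_s<0$.}
Choose a measurement $y$ that both ends $x\pm rq$ can produce. They then receive the same $u=g(x_k,y)$ and the same $f=f(x_k,y)$. By \eqref{eq:inward} and $Aq=pq$, both ends of
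\[
\big(x+h(Ax+Bu),\ x_k+hf,\ (1+hp)r\big)
\]
lie in $\operatorname{int}\cK$ for small $h>0$. This point belongs to $\mathcal P$. It is not a maximizer, since its last coordinate can be increased. By \eqref{eq:pair}, its objective value is $J_s+hI_s$. Hence $I_s<0$.

\emph{Step 2: the longest segments.}
Let $(x^0,x_k^0,r^0)$ be any maximizer of $J_0$. Then $I_0=pr^0>0$, so it is not ambiguous. Thus $\cN\ne\emptyset$, and $0\in\cN$ by Lemma~\ref{lem:star}. If $\ell^\top q=0$, then $0\in\cH$ and we are done. Otherwise, normalize $\ell^\top q=1$. After changing the signs of $q$, $\ell$ and $\psi$ together if necessary, we also have $\ell^\top x^0\ge0$.

Suppose now that $\cN\cap\cH=\emptyset$. By Lemma~\ref{lem:star},
\begin{equation}\label{eq:slab}
|\psi^\top\xi|<p\qquad\text{for all }\xi\in\cN .
\end{equation}

\emph{Step 3: a maximizer of $J_s$ with $I_s<0$ is ambiguous.}
Here $s>0$, since $I_0\ge0$. Comparison with $(x^0,x_k^0,r^0)$ gives
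\[
s\,\ell^\top x\ge(r^0-r)+s\,\ell^\top x^0\ge0 .
\]
Therefore $I_s<0$ implies $\psi^\top Cx<-pr/s\le-pr$. By \eqref{eq:slab}, either $r=0$ or $Cx/r\notin\cN$.

\emph{Step 4: connectedness.}
Let $\Gamma\subset[0,1]\times\mathcal P$ consist of the pairs formed by $s$ and a maximizer of $J_s$. It is compact, and its fiber over each $s$ is nonempty and convex. Hence $\Gamma$ is connected. Indeed, a partition into two nonempty closed sets would keep each fiber whole, and would project to such a partition of $[0,1]$.

By Steps 1 and 3, the ambiguous part of $\Gamma$ equals $\{I_s<0\}$, so it is both closed and open in $\Gamma$. By Step 2, it misses the fiber $s=0$. On the other hand, $J_1=\ell^\top(x+rq)$ is maximized by taking $r=0$ and a point of $\cK$ at which $\ell^\top x$ is largest. This maximizer is ambiguous, which contradicts the connectedness of $\Gamma$.
\end{proof}

Condition (b) played no role. Hence, when $\cN\cap\cH=\emptyset$, no controller has a convex, positive definite Lyapunov function whose upper derivative is negative away from the origin. Notice also that Step 1 and the conclusion $0\in\cN$ in Step 2 did not use the convexity of $\cK$. By Lemma~\ref{lem:star},
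\begin{equation}\label{eq:detect}
\text{the existence of any barrier pair implies }0\notin\cT c .
\end{equation}

\section{Vector Norm Barrier Pair Synthesis}\label{sec:norm}

In this section, we prove the converse of Proposition~\ref{prop:necessary} under Assumption~\ref{as:only}. A stable input filter first reduces the plant to its unstable mode. A bounded relay-like law then keeps the output offset inside $\cN$.

\subsection{Reduction to the Unstable Mode}

\begin{lemma}\label{lem:filter}
Let Assumptions~\ref{as:pair} and~\ref{as:only} hold, and let $\xi\in\cH$. There is an integer $m\ge1$ with the following property. For each $N>0$ there are a filter
\begin{equation}\label{eq:filter}
\dot\zeta=A_f\zeta+B_f\omega,\qquad \omega\in\R,\quad A_f\text{ Hurwitz},
\end{equation}
and linear functions $u,\tilde x,\nu_1,\dots,\nu_m$ of $\zeta$ such that all solutions satisfy
\begin{equation}\label{eq:identities}
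\dot\nu_j=N(\nu_{j-1}-\nu_j),\qquad \dot{\tilde x}=A\tilde x+Bu-pq\nu,\qquad C\tilde x=\xi\nu,
\end{equation}
where $\nu_0\triangleq\omega$ and $\nu\triangleq\nu_m$.
\end{lemma}

\begin{proof}
Take a Smith form $U_1RU_2=[\operatorname{diag}(\pi_i)\ \ 0]$ with real unimodular $U_1,U_2$. By Assumption~\ref{as:only}, only the last polynomial $\pi_i$ has a root in the closed right half-plane, namely the simple root $z$. The left kernel of $R(z)$ is thus spanned by the last row of $U_1(z)$. By \eqref{eq:pair}, it is also spanned by $[\ell^\top\ \ {-\psi^\top}]$, which annihilates the column $(pq,\xi)$ because $\xi\in\cH$. So the last entry of $U_1(s)(pq,\xi)$ vanishes at $z$, and
\[
R(s)Q(s)=\begin{bmatrix}pq\\ \xi\end{bmatrix}
\]
has a real rational solution $Q$ with no finite pole in the closed right half-plane.

Choose $m\geq1$ such that $Q(s)/s^m$ is strictly proper. Let \eqref{eq:filter} be a minimal realization of the system with transfer functions $Q(s)(1+s/N)^{-m}$ from $\omega$ to $(\tilde x,u)$ and $(1+s/N)^{-j}$ from $\omega$ to $\nu_j$. Laplace transforms give \eqref{eq:identities} for all inputs when $\zeta(0)=0$. Every state is reachable, so \eqref{eq:identities} holds for all solutions.
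\end{proof}

We apply the output $u$ of this filter to the plant. Write $x=\tilde x+q\eta+e$, where $\eta\in\R$ and $e$ belongs to the stable invariant subspace of $A$. Then $(\eta,e,\zeta)$ are linear coordinates for $(x,\zeta)$, and for $d=0$,
\begin{equation}\label{eq:reduced}
\dot\eta=p(\eta+\nu),\qquad \dot e=Ae,\qquad y=\Theta\,(c\eta+\xi\nu+Ce).
\end{equation}
This explains the hyperplane $\cH$. Holding $\eta$ at $\pm1$ requires $\nu=\mp1$, and the zero forces this input to appear in the output as an offset $\mp\xi$ with $\xi\in\cH$.

\subsection{Disturbances and Constraints}\label{sec:scaling}

It is enough to find a regular controller, a globally Lipschitz quasi-norm $\B$, and $\lambda_0>0$ such that, for $d=0$,
\begin{equation}\label{eq:margin}
\varepsilon\le\B(X)\le1\quad\Longrightarrow\quad D^+\B(X;F)\le-\lambda_0\ \text{ for all velocities }F.
\end{equation}
Indeed, replacing $f$ by $t f(x_k/t,y/t)$ and $\B$ by $\B/t$ preserves \eqref{eq:margin} and scales $\cK$ by $t$. For small $t>0$, this gives condition (b). A disturbance then changes the velocity, and hence $D^+\B$, by at most a constant times $\bar d$. So condition (a) holds for all sufficiently small $\bar d$. A homogeneous controller is not changed by this scaling.

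\subsection{Barrier Pair Construction}

\begin{proposition}\label{prop:norm}
Under Assumptions~\ref{as:pair} and~\ref{as:only}, the following are equivalent.
\begin{itemize}
\item[(i)] A convex barrier pair exists for some $\bar d\ge0$.
\item[(ii)] $\cN\cap\cH\neq\emptyset$.
\item[(iii)] Some composite norm and some regular controller form a barrier pair for all sufficiently small $\bar d$.
\end{itemize}
\end{proposition}

\begin{proof}
In view of Proposition~\ref{prop:necessary}, only (ii)$\Rightarrow$(iii) remains. Normalize $|c|=1$ and take $\xi\in\cN\cap\cH$.

\emph{Step 1: the controller.} Consider the compact sets
\[
\mathcal Y_\pm\triangleq\big\{\big(\nu,\ \Theta(\pm c+\xi\nu+\tilde c)\big):\ |\nu|\le1+3\delta,\ |\tilde c|\le3\delta,\ \Theta\in\cT\big\}.
\]
They are disjoint for $\delta=0$ by Lemma~\ref{lem:star}. By compactness, they are disjoint for some $\delta\in(0,1/3)$, which we fix. The Lipschitz function
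\[
\varphi\triangleq\max\{-1,\ 1-2\dist(\cdot,\mathcal Y_+)/\dist(\mathcal Y_+,\mathcal Y_-)\}
\]
takes values in $[-1,1]$ and equals $\pm1$ on $\mathcal Y_\pm$. Our controller is the filter \eqref{eq:filter} with
\begin{equation}\label{eq:relay}
\omega=-(1+\delta)\,\varphi(\nu,y).
\end{equation}
Put $\varepsilon\triangleq1-\delta$, $\bar\omega\triangleq(1+\delta)/\varepsilon<1+3\delta$ and $\mu\triangleq(1+p/N)^{-m}$. Choose $N$ so large that
\begin{equation}\label{eq:N}
\mu(1+\delta)>1,\qquad (1-\mu)\bar\omega<\delta .
\end{equation}

\emph{Step 2: removing the filter lag.} Write $\nu=C_\nu\zeta$, and define $\tilde\eta\triangleq pC_\nu(pI-A_f)^{-1}\zeta$ and $\sigma\triangleq\eta+\tilde\eta$. Since $C_\nu(pI-A_f)^{-1}B_f=\mu$, we have $\dot{\tilde\eta}=p(\tilde\eta-\nu+\mu\omega)$, and so
\begin{equation}\label{eq:sigma}
\dot\sigma=p(\sigma+\mu\omega).
\end{equation}
The impulse response $k_N$ from $\omega$ to $\nu$ is nonnegative with integral $1$. The impulse response from $\omega$ to $\tilde\eta$ is $p\int_0^\infty e^{-ps}k_N(t+s)\,ds$, which is nonnegative with integral $1-\mu$.

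\emph{Step 3: a norm for the filter.} Let $\mathcal R$ be the closure of the set of filter states reachable from $0$ with $|\omega|\le\bar\omega$. It is compact, convex and symmetric. On $\mathcal R$, Step 2 gives $|\nu|\le\bar\omega$ and $|\tilde\eta|\le(1-\mu)\bar\omega$. Let $\mathcal E$ be a ball of a Lyapunov norm for $A_f$, with rate $\lambda$, so small that
\begin{equation}\label{eq:Z}
|\nu|\le1+3\delta,\quad |\tilde\eta|\le\delta\qquad\text{on }\mathcal Z\triangleq\mathcal R+\mathcal E .
\end{equation}
Let $\|\cdot\|_{\mathcal Z}$ be the norm with unit ball $\mathcal Z$, and choose $\lambda'>0$ with $\lambda'\mathcal Z\subset\mathcal E$.

A solution that starts in $\mathcal Z$ with $|\omega|\le\bar\omega$ satisfies $\zeta(t)\in\mathcal R+e^{-\lambda t}\mathcal E$. Hence $\zeta(t)+\lambda'(1-e^{-\lambda t})\mathcal Z\subset\mathcal Z$, which gives $\|\zeta(t)\|_{\mathcal Z}\le1-\lambda'(1-e^{-\lambda t})$. By scaling,
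\[
D^+\|\zeta\|_{\mathcal Z}\le-\lambda\lambda'\|\zeta\|_{\mathcal Z}\qquad\text{whenever }|\omega|\le\bar\omega\|\zeta\|_{\mathcal Z}.
\]
Under \eqref{eq:relay}, this applies whenever $\|\zeta\|_{\mathcal Z}\ge\varepsilon$.

\emph{Step 4: the barrier function.} Take a Lyapunov norm $\|e\|$ on the stable subspace of $A$, scaled so that $|Ce|\le\delta\|e\|$. Define the norm
\[
\B\triangleq\max\{|\sigma|,\ \|\zeta\|_{\mathcal Z},\ \|e\|\}.
\]
Let $\varepsilon\le\B\le1$. A term that attains the maximum is at least $\varepsilon$. If it is the second or the third, it decreases at a uniform rate.

If $\sigma\in[\varepsilon,1]$, then $|\eta-1|\le2\delta$ by \eqref{eq:Z}. Thus $\tilde c=c(\eta-1)+Ce$ has length at most $3\delta$, and $(\nu,y)\in\mathcal Y_+$ by \eqref{eq:reduced}. From \eqref{eq:relay}--\eqref{eq:sigma},
\[
\dot\sigma\le p\big(1-\mu(1+\delta)\big)<0 .
\]
The case $\sigma\in[-1,-\varepsilon]$ is the same with $\mathcal Y_-$. This proves \eqref{eq:margin} for some $\lambda_0>0$.

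\emph{Step 5: composite norms.} Approximate the unit ball of $\B$ by symmetric polytopes, and replace each pair of opposite vertices by a thin ellipsoid. This gives composite norms $\B_j\to\B$, uniformly on bounded sets. For pointwise convergent finite convex functions, $X_j\to X$ and $F_j\to F$ imply $\limsup_jD^+\B_j(X_j;F_j)\le D^+\B(X;F)$ \cite[Thm.~24.5]{rockafellar}. The velocity is continuous in $(X,\Theta)$. By compactness, $\B_j$ therefore satisfies \eqref{eq:margin} with $\lambda_0/2$ for all large $j$. Sec.~\ref{sec:scaling} completes the proof.
\end{proof}

\section{Quasi-Norm Barrier Pair Synthesis}\label{sec:quasi}

In this section, we show that the necessary condition \eqref{eq:detect} is sufficient once the triangle inequality is dropped. We recall a converse Lyapunov construction, stabilize a scalar model, and then return to $\Sigma_p$.

\subsection{A Converse Lyapunov Construction}

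The following construction is standard; compare \cite{molchanov}.

\begin{lemma}\label{lem:converse}
Consider $\dot X=F(X,\vartheta(t))$, where $\vartheta$ is measurable with values in a compact set. Let $F$ be continuous, homogeneous in $X$, and globally Lipschitz in $X$ uniformly in $\vartheta$. Suppose that $\|X(T_0)\|\le\frac12\|X(0)\|$ for all solutions, for some norm and some $T_0>0$. Then there is a globally Lipschitz quasi-norm $W$ with $D^+W(X;F(X,\vartheta))\le-\lambda W(X)$, where $\lambda=(\ln2)/T_0$. If $F$ is linear in $X$, then $W$ is a norm.
\end{lemma}

\begin{proof}
Let $W(X)$ be the supremum of $e^{\lambda t}\|X(t)\|$ over all $t\ge0$ and all solutions from $X$. By the hypothesis, it suffices to take $t\le T_0$, so Gronwall's inequality shows that $W$ is finite and globally Lipschitz. It is a quasi-norm by homogeneity, and a supremum of norms in the linear case. Concatenating solutions gives $W(X(t))\le e^{-\lambda t}W(X(0))$. Taking $\vartheta$ constant and $t\downarrow0$ proves the derivative bound.
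\end{proof}

\subsection{A Homogeneous Controller for the Scalar Model}

Consider
\begin{equation}\label{eq:scalar}
\dot\eta=\eta+\omega,\qquad \bar y=\theta(t)\eta+\gamma(t)\omega,\qquad 1\le\theta\le\bar\theta,\quad|\gamma|\le M,
\end{equation}
with measurable $\theta,\gamma$ and $M\geq1$. The input can mask the sign of $\eta$, but that sign is visible whenever $\omega=0$.

Our controller has an amplitude state $a$, which drives $\eta$ through zero. It switches the input off in short windows, and rapidly shrinks $a$ when it sees that the crossing has occurred. Separating measurement from actuation in time is an idea from periodic control \cite{francis,miller}. The shrinking is a continuous version of a first-order reset element \cite{nesic,le}. An external clock would not give a time-invariant homogeneous controller, so we time the windows by the ratio $\tau\triangleq b/a$, where $b$ is a second state.

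For parameters $\bar\tau\ge4$, $0<h\le1/(8\bar\tau)$ and $\Lambda>0$, let $\mathcal G\triangleq h\mathbb Z\cap[1-\bar\tau,\bar\tau-1]$ and
\[
\alpha\triangleq\sat\big(h^{-2}\dist(\tau,\mathcal G)-1\big),\qquad
\beta\triangleq\sat\big(1-h^{-2}\dist(\tau,\mathcal G)\big),\qquad
\chi\triangleq\beta\sat(-\bar y/a).
\]
For $a=0$, set $\alpha=1$ and $\beta=\chi=0$. The \emph{windows} are the intervals of $\tau$ on which $\alpha<1$. Each has length $4h^2$. They lie in $(-\bar\tau,\bar\tau)$, and their total length is at most $8\bar\tau h\le1$. The controller is
\begin{equation}\label{eq:ab}
\begin{aligned}
\omega&=-\alpha a, & G&\triangleq\dz(\bar y,M|\omega|),\\
\dot a&=a+G-\Lambda\chi a,\qquad & \dot b&=b+a-\Lambda\chi b-\Lambda\dz(b,\bar\tau|a|).
\end{aligned}
\end{equation}
These expressions are homogeneous in $(a,b,\bar y)$. They are also globally Lipschitz. Indeed, $\alpha a$, $\chi a$ and $\chi b$ have bounded gradients on each half-space $\pm a>0$, and are bounded by a constant times $|a|$.

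\begin{lemma}\label{lem:scalar}
For all $\bar\theta,M\ge1$, there are $\bar\tau,h,\Lambda$ and $T_0$ such that every solution $Z=(\eta,a,b)$ of \eqref{eq:scalar}--\eqref{eq:ab} satisfies $|Z(T_0)|_1\le\frac12|Z(0)|_1$.
\end{lemma}

\begin{proof}
Define, in this order,
\begin{gather*}
L=17M^2,\qquad \bar\tau=2L+4,\qquad r_0=\frac1{2\bar\theta\bar\tau},\qquad T_1=\frac{2L}{r_0}+2Lr_0+2,\\
T_0=2T_1+2,\qquad \bar V=e^{\bar\theta T_0},\qquad \delta=\frac{e^{-T_0}}{2(\bar\tau+2)\bar V}.
\end{gather*}
Choose $h\le1/(8\bar\tau)$, and then $\Lambda$, such that
\begin{equation}\label{eq:choices}
5h\bar V\le\frac{r_0\delta}2,\qquad e^{-\Lambda}+\frac{\bar\tau\bar\theta\bar V}{\Lambda}\le\frac\delta2,\qquad \bar Ve^{-\Lambda h^3/(3L)}<\frac\delta2 .
\end{equation}
By homogeneity, we may assume $|Z(0)|_1=1$. Multiply all signals by $e^{-t}$ and keep their names. The equations become
\begin{equation}\label{eq:moving}
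\dot\eta=-\alpha a,\qquad \dot a=G-\Lambda\chi a,\qquad \dot b=a-\Lambda\chi b-\Lambda\dz(b,\bar\tau|a|),
\end{equation}
and we must show that $|Z(T_0)|_1\le e^{-T_0}/2$. From $|\bar y-\theta\eta|\le M|\omega|$, we obtain
\begin{equation}\label{eq:G}
\eta G\ge0,\qquad |\eta|-2M\alpha|a|\le|G|\le\bar\theta|\eta| .
\end{equation}
If $\beta>0$, then $\alpha=0$ and $\bar y=\theta\eta$. Hence $\chi>0$ only if $\eta a<0$.

\emph{Step 1: growth bounds.} Put $V\triangleq|\eta|+|a|$ and $E\triangleq|\dz(b,\bar\tau|a|)|$. Then $\dot V\le\bar\theta V$, so $V\le\bar V$ on $[0,T_0]$. Where $E>0$, we have $\chi=0$ and $\dot E\le-\Lambda E+\bar\tau\bar\theta V$. By \eqref{eq:choices},
\begin{equation}\label{eq:E}
E\le\delta/2\qquad\text{on }[1,T_0].
\end{equation}
If $V<\delta$ at some time in $[0,T_0]$, then $V(T_0)\le\delta\bar V$, and
\[
|Z(T_0)|_1\le(1+\bar\tau)\delta\bar V+\delta/2\le e^{-T_0}/2 .
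\]
We therefore assume that $V\ge\delta$ on $[0,T_0]$ and derive a contradiction.

\emph{Step 2: the pair $(\eta,a)$ rotates.} We have
\begin{equation}\label{eq:rotation}
\eta\dot a-a\dot\eta\ge\eta G+\alpha a^2\ge(\eta^2+\alpha a^2)/L .
\end{equation}
For the second inequality, $|\eta|\ge4M\alpha|a|$ implies $\eta G\ge\eta^2/2$ by \eqref{eq:G}, and otherwise $\eta^2\le16M^2\alpha a^2$. Where $a\ne0$, the ratio $r\triangleq\eta/a$ and the timer $\tau$ satisfy
\begin{equation}\label{eq:ratios}
\dot r\le-(r^2+\alpha)/L,\qquad \dot\tau=1-\tau G/a-\Lambda\dz(\tau,\bar\tau).
\end{equation}
Since $|G/a|\le\bar\theta|r|$,
\begin{equation}\label{eq:clock}
|r|\le r_0,\ |\tau|\le\bar\tau\quad\Longrightarrow\quad 1/2\le\dot\tau\le3/2 .
\end{equation}

Consider a time interval on which $a\ne0$. By \eqref{eq:ratios}, $r$ is nonincreasing, and the time spent with $|r|\ge r_0$ is at most $2L/r_0$. The times with $|r|\le r_0$ form an interval. In it, the time spent with $\alpha=1$ is at most $2Lr_0$. The time spent in the windows is at most $2$, because by \eqref{eq:clock} each window is crossed at most once, at speed at least $1/2$. Thus $a$ cannot remain nonzero for longer than $T_1$.

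Consequently, $a(t_0)=0$ for some $t_0\in[1,1+T_1]$. There $\eta\neq0$, and by symmetry we may assume $\eta(t_0)>0$. By \eqref{eq:rotation}, $a$ then becomes positive. Before the next zero of $a$, the ratio $r$ falls from $+\infty$ to $-\infty$. Let $t_1<t_2\le1+2T_1$ be the first times after $t_0$ at which $r=1$ and $r=0$.

\emph{Step 3: the timer is in range at the crossing.} On $[t_0,t_2]$ we have $\chi=0$ and $G\ge0$, so $a$ is nondecreasing. Also, $t_1-t_0\le L$ by \eqref{eq:ratios}, and $\frac{d}{dt}|b|\le a$ by \eqref{eq:moving}. Since $|b(t_0)|=E(t_0)\le\delta/2\le a(t_1)$, it follows that $|\tau(t_1)|\le L+1$.

On $[t_1,t_2]$, \eqref{eq:ratios} gives $\frac d{dt}|\tau|\le1$. As $\alpha$ is an even function of $\tau$,
\[
\frac d{dt}\int_0^{|\tau|}\alpha(s)\,ds\le\alpha\le-L\dot r .
\]
The integral is therefore at most $2L+1$ at $t_2$. The windows have total length at most $1$, so $|\tau(t_2)|\le2L+2=\bar\tau-2$.

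\emph{Step 4: the amplitude collapses.} On $[t_2,t_2+5h]\subset[0,T_0]$ we have $|\eta|\le5h\bar V\le r_0\delta/2$. Hence
\begin{equation}\label{eq:alower}
a\ge\delta/2,\qquad -r_0\le r\le0
\end{equation}
on this interval. By Step 3 and \eqref{eq:clock}, $\tau$ stays in $[1-\bar\tau,\bar\tau-1]$ and increases at a speed between $1/2$ and $3/2$.

During $[t_2,t_2+h]$, the timer meets at most two windows, and spends at most $16h^2\le h/2$ in them. So \eqref{eq:ratios} gives $r\le-h/(2L)$ on $[t_2+h,t_2+5h]$. During the latter interval, $\tau$ advances by at least $2h$. It therefore crosses a whole component of $\{\beta>0\}$, on which $\int\beta\,d\tau=h^2$ and $-\bar y/a=-\theta r\ge h/(2L)$. It follows that
\[
\int_{t_2}^{t_2+5h}\chi\,dt\ge\frac{2h^2}3\cdot\frac h{2L}=\frac{h^3}{3L}.
\]
Since $\eta\le0$, we have $G\le0$ and $\dot a\le-\Lambda\chi a$. By \eqref{eq:choices}, $a(t_2+5h)<\delta/2$. This contradicts \eqref{eq:alower}.
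\end{proof}

\subsection{Barrier Pair Construction}

\begin{proposition}\label{prop:quasi}
Under Assumptions~\ref{as:pair} and~\ref{as:only}, the following are equivalent.
\begin{itemize}
\item[(i)] A barrier pair exists for some $\bar d\ge0$.
\item[(ii)] $0\notin\cT c$.
\item[(iii)] Some regular homogeneous controller makes the closed loop with $d=0$ globally exponentially stable, uniformly in $\Theta(\cdot)$. With a suitable quasi-norm, it forms a barrier pair for any prescribed $\varepsilon\in(0,1)$ and all sufficiently small $\bar d$.
\end{itemize}
\end{proposition}

\begin{proof}
By \eqref{eq:detect}, only (ii)$\Rightarrow$(iii) remains. Rescale time so that $p=1$, and take any $\xi\in\cH$. The set $\cT c$ is compact and convex and misses the origin. Hence there is a vector $k_0$ with $\theta\triangleq k_0^\top\Theta c\ge1$ for all $\Theta\in\cT$. Put $\gamma\triangleq k_0^\top\Theta\xi$, and let $\bar\theta,M\ge1$ bound $\theta$ and $|\gamma|$ on $\cT$.

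Feed $\bar y=k_0^\top y$ to the controller of Lemma~\ref{lem:scalar}, and feed its output $\omega$ to the filter of Lemma~\ref{lem:filter}. The resulting controller, with state $(a,b,\zeta)$, is regular and homogeneous. By \eqref{eq:reduced},
\[
\dot\eta=\eta+\nu,\qquad \bar y=\theta\eta+\gamma\nu+k_0^\top\Theta Ce .
\]
Let $\tilde\nu\triangleq(\nu_j-\omega)_{j=1}^m$. The velocity of $Z=(\eta,a,b)$ differs from that of the scalar closed loop by at most a constant times $|\tilde\nu|+|e|$. Since $\omega$ is a Lipschitz function of $Z$, $|\dot\omega|$ is at most a constant times $|Z|+|\tilde\nu|+|e|$. By \eqref{eq:identities},
\[
\dot{\tilde\nu}=NA_0\tilde\nu-(1,\dots,1)^\top\dot\omega,
\]
where $A_0$ has $-1$ on its diagonal and $1$ on its subdiagonal.

Let $W(Z)$ be given by Lemmas~\ref{lem:converse} and~\ref{lem:scalar}, and let $\|\tilde\nu\|$ be a Lyapunov norm for $A_0$. There are constants $\lambda,\lambda_1,K>0$, independent of $N$, such that
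\[
\dot W\le-\lambda W+K(\|\tilde\nu\|+|e|),\qquad
\frac d{dt}\|\tilde\nu\|\le-N\lambda_1\|\tilde\nu\|+K(W+\|\tilde\nu\|+|e|).
\]
For large $N$, the function $W_1\triangleq W+\frac{\lambda}{2K}\|\tilde\nu\|$ satisfies
\[
\dot W_1\le-\tfrac\lambda2W_1+\big(K+\tfrac\lambda2\big)|e| .
\]
Now $e$ decays exponentially. Hence so do $Z$ and $\omega$, and then $\zeta$, because $A_f$ is Hurwitz. All bounds are linear in the norm of the initial state and uniform in $\Theta(\cdot)$. This proves exponential stability.

Finally, Lemma~\ref{lem:converse} applied to the whole closed loop gives a quasi-norm that satisfies \eqref{eq:margin} for every $\varepsilon\in(0,1)$. Sec.~\ref{sec:scaling} completes the proof.
\end{proof}

\section{Case Studies and Benchmarking}\label{sec:cases}

In this section, we evaluate the criterion for norm-bounded gains and for two specific plants. We then compare it with the known margins of linear control.

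\subsection{MIMO Systems With Norm-Bounded Sensor Gains}

Let $\phi\in[0,\pi/2]$ be the angle between the pole and zero directions, so that $\cos\phi=|\psi^\top c|/(|\psi||c|)$.

\begin{proposition}\label{prop:ball}
Let $\cT=\{I+\Delta:\|\Delta\|_2\le\rho\}$ with $0<\rho<1$. Under Assumption~\ref{as:pair}, a convex barrier pair can exist only if
\begin{equation}\label{eq:mimo}
\rho^2\Big(\sin^2\phi+\frac{p^2}{(z-p)^2}\cos^2\phi\Big)<1 .
\end{equation}
If Assumption~\ref{as:only} also holds and $\bar d$ is sufficiently small, then \eqref{eq:mimo} is sufficient, and a quasi-norm barrier pair exists whether or not \eqref{eq:mimo} holds.
\end{proposition}

\begin{proof}
Normalize $|c|=|\psi|=1$. The set $\cT\xi$ is the closed ball with center $\xi$ and radius $\rho|\xi|$. Hence $0\notin\cT c$, and
\[
\cN=\{\xi:|\xi+c|+|\xi-c|<2/\rho\}.
\]
This is an open ellipsoid with semi-axis $1/\rho$ along $c$ and semi-axes $\sqrt{\rho^{-2}-1}$ orthogonal to $c$. The supremum of $\psi^\top\xi$ on it is $\sqrt{\rho^{-2}-\sin^2\phi}$. By \eqref{eq:lq}, the distance from the origin to $\cH$ is $p\cos\phi/|z-p|$. Thus $\cN\cap\cH\ne\emptyset$ is equivalent to \eqref{eq:mimo}. Now apply Propositions~\ref{prop:necessary}--\ref{prop:quasi}.
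\end{proof}

For one output, $\phi=0$, and \eqref{eq:mimo} becomes $\rho<|z-p|/p$.

\subsection{A Second-Order System}

Consider
\begin{equation}\label{eq:example}
\dot x_1=x_1+x_2,\qquad \dot x_2=2x_1+u,\qquad y=\Theta(t)x_2,\qquad \Theta(t)\in[1,\kappa].
\end{equation}
The transfer function from $u$ to $x_2$ is $(s-1)/((s-2)(s+1))$. Both assumptions hold with $p=2$, $z=1$, $q=(1,1)$, $\ell=(1,0)$ and $\psi=c=1$. Here $\cH=\{2\}$, and $2\in\cN$ means that $[3,3\kappa]$ and $[1,\kappa]$ are disjoint.

Thus, for small disturbances, a convex barrier pair exists exactly when $\kappa<3$. For every $\kappa\ge3$, the system \eqref{eq:example} is robustly exponentially stabilizable by Lipschitz time-invariant output feedback, yet no controller of any order has a convex barrier function.

\subsection{Inverted Pendulum on a Cart}

Take a linearized pendulum with point mass $m_p$ and length $l$ on a cart of mass $m_c$, and measure only the cart position. With gravity $g_0$, the transfer function from force to position is
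\[
\frac{ls^2-g_0}{s^2\big(m_cls^2-(m_c+m_p)g_0\big)} .
\]
Hence $z=\sqrt{g_0/l}$ and $p=z\sqrt{1+m_p/m_c}$. A convex barrier pair requires $\rho<1-(1+m_p/m_c)^{-1/2}$. For $m_p/m_c=0.1$, this bound is about $0.047$, so a time-varying scale error of $\pm5\%$ excludes every convex barrier pair. The double pole at the origin violates Assumption~\ref{as:only}, and we claim only necessity for this plant.

\subsection{Benchmarking Analysis}

A quadratic barrier function with a linear controller certifies quadratic stability. For norm-bounded gains, this requires $\rho\|T_o\|_\infty<1$, where $T_o$ is the output complementary sensitivity \cite{kpz}. Every stabilizing LTI controller satisfies \cite{chen}
\[
\|T_o\|_\infty^2\ge\sin^2\phi+\frac{(z+p)^2}{(z-p)^2}\cos^2\phi .
\]
Comparison with \eqref{eq:mimo} shows what is gained by allowing all convex barrier functions and all nonlinear controllers: the factor $z+p$ becomes $p$.

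Table~\ref{tab:margins} lists the SISO margins in terms of the gain ratio $\kappa=(1+\rho)/(1-\rho)$. Its first two rows are classical \cite{kpz,kt,dft}.

\begin{table}[h]
\centering
\caption{Supremal gain ratio $\kappa$ for SISO plants under Assumptions~\ref{as:pair} and~\ref{as:only}}
\label{tab:margins}
\begin{tabular}{lllccc}
\toprule
Certificate & Controller & Gain & $z<p$ & $p<z<2p$ & $z\ge2p$\\
\midrule
stability for each gain & LTI & constant & $(p/z)^2$ & $(z/p)^2$ & $(z/p)^2$\\
quadratic barrier function & LTI & time-varying & $p/z$ & $z/p$ & $z/p$\\
convex barrier function & any & time-varying & $2p/z-1$ & $z/(2p-z)$ & $\infty$\\
quasi-norm barrier function & any & time-varying & $\infty$ & $\infty$ & $\infty$\\
\bottomrule
\end{tabular}
\end{table}

The table has two consequences for linear control. For $z>p$, the third row exceeds the first, because $z(2p-z)<p^2$. So the controller \eqref{eq:relay} has a vector norm certificate on gain ranges for which no LTI controller stabilizes even all the constant gains.

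For $z<p$, suppose that an LTI controller achieves uniform exponential stability for all measurable gains in $[1,\kappa]$. Lemma~\ref{lem:converse} gives a norm barrier function, so Proposition~\ref{prop:necessary} forces $\kappa<2p/z-1$. The best time-varying gain ratio of LTI control is therefore within a factor of two of the quadratic value $p/z$, although the ratio for constant gains is $(p/z)^2$.

\section{Conclusion}

We have shown that convexity of the barrier function limits the sensor uncertainty that output feedback can be certified to tolerate, whatever controller is used. For right-invertible plants with one unstable pole and one unstable zero, as in Assumptions~\ref{as:pair} and~\ref{as:only}, we determined this limit exactly. Composite norms attain it, and quasi-norms remove it.

The constructions are existence results for small disturbances. In Proposition~\ref{prop:norm} the residual level $\varepsilon$ may be close to $1$, and the gains in Lemma~\ref{lem:scalar} are far too large for practical use. We have not determined the convex margin for a prescribed $\varepsilon$ or for plants with several unstable poles and zeros. The obstruction also does not cover barrier functions that depend explicitly on time.

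\end{document}
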